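# Convex differential semblance with all multiples: Rough, transmitting layered media at high frequency

Claude

*Autonomous unpublished manuscript*

keywords: *velocity, semblance, multiples, inversion*

## ABSTRACT

Two neighboring plane wave responses of a finite stack of fluid layers, known only in a high frequency band, define a differential semblance objective that is convex in a suitable velocity parameter. The data obey the full wave equation. Suppose that the medium is Hölder continuous in the $L^1$ sense and transmits some energy at every frequency in the band. Then every stationary point has nearly the correct moveout wherever the medium reflects in that band. The error bound is a power of wavelength plus noise, multiplied by powers of the reciprocal transmission and reflection strengths. For white random reflectivity of any strength, and noise decaying as a power of the wavelength, the moveout is recovered throughout the stack.

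## INTRODUCTION

Reflection data lack low frequencies, so the smooth part of the velocity must be inferred from moveout. Differential semblance makes this inference an optimization problem by comparing neighboring traces (Symes and Carazzone, 1991; Stolk and Symes, 2003). Symes (1999) proved that its stationary points are asymptotic global minimizers, for layered media with hyperbolic moveout and data consisting of primaries only. Multiple reflections enter that analysis as noise, and are identified there as the most damaging kind. Their effect does not disappear at high frequency. In finely layered media they are not even a small correction (O'Doherty and Anstey, 1971).

Is there a semblance objective without secondary minima that finds the velocity from band-limited solutions of the wave equation itself? Symes (2008) proposed nonlinear differential semblance for this purpose, and Sun and Symes (2012) tested it numerically on layered media. The closest theorem I know is that of Symes (1991), which recovers sufficiently rough layered velocities from band-limited plane wave data. To my knowledge that analysis is local, and its Sobolev hypotheses exclude both interfaces and white reflectivity.

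Other approaches need other information. Exact inversion of two plane wave responses (Coen, 1981) uses all frequencies. Statistical inversion (Asch et al., 1991) assumes a random model for the layering. Multiples can also be removed before velocity analysis, by Marchenko methods or reduced order models (Borcea et al., 2018), but short period multiples are a recognized obstacle when the band is limited (Dukalski et al., 2019).

This paper answers the question affirmatively for layered media, in the high frequency limit. From each of two traces I construct a time-frequency image, without using a velocity. The objective compares the two images, and is a convex quadratic for any data. The main work is to show that multiples do not bias it: up to a small error, it is a weighted mean square error in the moveout of the *primaries* (Theorem 1). Every stationary point therefore has nearly the right moveout on each short interval that reflects in the band (Theorem 2). At normal incidence this means the right RMS velocity.

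Velocity and density are both unknown. I assume no smooth background, small contrast, separation of reflectors, or statistical model. The medium must have a Hölder modulus of continuity in $L^1$, and must not be opaque at any frequency in the band. The constants grow only polynomially with the opacity. This allows the theorems to cover both media of bounded variation and media whose log impedance is a Brownian motion.

There are restrictions on the data. They are calibrated plane wave responses of a lossless finite stack, so the source must be known within the band. The two slownesses are precritical, with a spacing tied to the wavelength and noise level. I make no claim about stationary points of objectives summed over a wide aperture. The exponents in the estimates are small, and I have not optimized them.

I first describe the model and the objective. The next four sections bound waves in rough media, show that the missing frequencies hardly affect the image, bound the energy of the image, and compute its moveout. The main theorems and two applications follow.

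## THE FULL WAVE MODEL FOR LAYERED ACOUSTICS

The velocity $c(z)$ and density $\rho(z)$ are measurable, lie between fixed positive bounds, and are constant for $z<0$ and for $z>L$. For some $0<\alpha\le1$,

$$\int\big(|c(z+\ell)-c(z)|+|\rho(z+\ell)-\rho(z)|\big)\,dz\le C_0\ell^\alpha,\qquad 0<\ell\le1. \tag{1}$$

Let $s$ be the square of the horizontal slowness, with $0\le s\le s_{\max}<c_{\max}^{-2}$. Vertical slowness, one-way time and impedance are

$$q=(c^{-2}-s)^{1/2},\qquad \tau=\int_0^z q,\qquad \zeta=\rho/q .$$

Fix $T$ larger than the one-way time to depth $L$.

The unknown is $b^*=q^{-2}$, as a function of $\tau$. It determines $c(z)$, since $z=\int\sqrt{b^*}\,d\tau$ and $c^{-2}=s+1/b^*$. The *moveout* of a trial function $b$ is

$$X[b](\tau)=\int_0^\tau b,\qquad X^*=X[b^*].$$

At fixed depth, $\partial(2\tau)/\partial s=-X^*$. For $s=0$, $X^*(\tau)/\tau$ is the square of the RMS velocity.

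With time factor $e^{-i\xi t}$, pressure $P$ and vertical particle velocity $iV$, the vector $Y=(P,V)^T$ solves

$$\frac{dY}{d\tau}=\xi\,\mathcal JHY,\qquad \mathcal J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}1/\zeta&0\\0&\zeta\end{pmatrix}. \tag{2}$$

I write $\omega$ for a frequency that is always real. The downgoing and upgoing amplitudes are

$$D=\zeta^{-1/2}P+i\zeta^{1/2}V,\qquad U=\zeta^{-1/2}P-i\zeta^{1/2}V .$$

The flux $|U|^2-|D|^2=4\,\mathrm{Im}(\bar PV)$ has derivative $4(\mathrm{Im}\,\xi)\,\bar Y^THY$. So if $\mathrm{Im}\,\xi\ge0$ and $t<t'$, a nonzero solution with $|D(t)|\le|U(t)|$ has $U(t')\neq0$. Therefore

$$U(t')=a_{t,t'}\big(U(t)-R_{t,t'}D(t)\big), \tag{3}$$

where $R_{t,t'}$ is analytic and of modulus less than one in the closed upper half plane. It is the reflection coefficient of the slab $[t,t']$ between matched half spaces, with all multiples included. The response of the whole stack is $R=R_{0^-,T}$.

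Let $M$ be the matrix solution of (2) with $M(0)=H(0^-)^{-1/2}$. Define the *energy matrix* and its integral by

$$A(\tau,\omega)=M^THM,\qquad K(t,\omega)=\int_0^tA(\tau,\omega)\,d\tau .$$

The matrix $A$ lies in the set $\mathcal P$ of positive symmetric $2\times2$ matrices of determinant one. It equals the identity $\mathbf 1$ for $\tau<0$, and is constant below the stack.

Identify $\mathbf R^2$ with $\mathbf C$, so that $\mathcal J$ is multiplication by $i$. The maps

$$B(r)y=\frac{y-\bar r\,\bar y}{\sqrt{1-|r|^2}},\qquad |r|<1,$$

parametrize $\mathcal P$. For real $\omega$ and $y\in\mathbf R^2$, the solution $Y=My$ has $U=\bar D$ and $|D|^2=y^TAy$. The map $D(t)\mapsto D(t')$ has determinant one. By (3), it is $B(R_{t,t'})$ followed by a rotation, and $|a_{t,t'}|^{-2}=1-|R_{t,t'}|^2$. Hence

$$A(T)=B(R)^2,\qquad \mathrm{tr}\big(A(t)^{-1}A(t')\big)-2=\frac{4|R_{t,t'}|^2}{1-|R_{t,t'}|^2}. \tag{4}$$

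I will often use the identity $N^T\mathcal JN=\mathcal J$, valid whenever $\det N=1$.

## DATA, ERRORS, AND ADMISSIBLE MODELS

Fix $0<\omega_1<\omega_2$. The band is $\Omega=[\omega_1/\lambda,\omega_2/\lambda]$, with $\lambda$ proportional to wavelength. Let $\Omega_0$ be its middle third, and let $\langle\cdot\rangle$ denote the mean over $\Omega_0$.

The data are two functions $S,S^+$ on $\Omega$. They approximate the responses $R,R^+$ at squared slownesses $s$ and $s+h\le s_{\max}$, each with RMS error at most $\sigma$ over $\Omega$. The errors are otherwise arbitrary.

The *transmission hypothesis*, imposed at the first slowness only, is

$$\|A(\tau,\omega)\|\le\Lambda/2\qquad\text{for all }\tau\text{ and all }\omega\in\Omega. \tag{5}$$

By (4), it holds if every top portion of the stack transmits at least the fraction $8/\Lambda$ of the incident energy, at each frequency in the band. The bound $\Lambda$ is assumed known, and may depend on $\lambda$.

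The image is sampled at times $\tau_j=j\Delta$, where $\Delta=T/n$. I assume throughout that

$$\lambda^{\alpha/2}+\sigma\le\Delta^5\le1,\qquad h=\lambda\Delta . \tag{6}$$

The *admissible set* $\mathcal A$ is any convex set of measurable functions on $[0,T]$ that contains $b^*$ and whose members satisfy $0\le b\le(c_{\max}^{-2}-s_{\max})^{-1}$.

The letter $C$ denotes constants depending only on the bounds for $c$ and $\rho$, and on $C_0,\alpha,s_{\max},T,\omega_1,\omega_2$. The notation $f\lesssim g$ means $f\le C\Lambda^Cg$. Likewise $f=O(g)$ means $|f|\lesssim g$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

On symmetric matrices with spectrum in $[1/\Lambda,\Lambda]$, the operations used below have values and Lipschitz constants $\lesssim1$. These are inversion, square roots, normalization of the determinant, polar decomposition of products, and passage between $B(r)$ and $r$. Also

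$$\mathrm{tr}(A^{-1}A')-2\asymp|A-A'|^2\qquad\text{for }A,A'\in\mathcal P\text{ of norm at most }\Lambda, \tag{7}$$

as one sees by diagonalizing $A^{-1/2}A'A^{-1/2}$. In particular $|R_{t,t'}|\asymp|A(t)-A(t')|$ on $\Omega$.

## A DIFFERENTIAL SEMBLANCE FOR DATA WITH MULTIPLES

The first internal multiple between reflectors at $t<t'$ arrives at one-way time $2t'-t$, with moveout $2X^*(t')-X^*(t)$. In general this differs from $X^*(2t'-t)$, whatever the wavelength. To avoid this bias, I form the image by a nonlinear operation on the trace, in three steps.

**Step 1.** Project $S$ radially onto the disc of radius $(\Lambda-1)/(\Lambda+1)$, extend it by zero outside $\Omega$, and call the result $\tilde R$. For a unit vector $y$, set $\tilde\mu_y=|B(\tilde R)y|^{-2}$, which takes values in $[1/\Lambda,\Lambda]$. Let $PW_t$ be the space of Fourier transforms of $L^2(-t,t)$, and define

$$\tilde k_y(t,\omega)=\max_{F\in PW_t}\Big\{2\,\mathrm{Re}\,F(\omega)-\frac1\pi\int_{\mathbf R}|F|^2\tilde\mu_y\Big\}.$$

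This is a linear problem, with a positive definite Toeplitz operator. Let $\tilde K(t,\omega)$ be the symmetric matrix with $y^T\tilde Ky=\tilde k_y$ for $y=(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$.

**Step 2.** For $0\le j<n$, form $(\tilde K(\tau_{j+1})-\tilde K(\tau_j))/\Delta$ and clip its eigenvalues to $[1/\Lambda,\Lambda]$. Call the result $\tilde A_j$.

**Step 3.** This step applies to any sequence of positive matrices $A_0,\dots,A_{n-1}$. Put $d_j=\sqrt{\det A_j}$ and $\hat A_j=A_j/d_j$. Starting from $N_{-1}=\hat A_{-1}=\mathbf 1$, define complex numbers $r_j$ by

$$B(r_j)^2=N_{j-1}^{-T}\hat A_jN_{j-1}^{-1},\qquad N_j=B(r_j)N_{j-1}.$$

Then $N_j^TN_j=\hat A_j$. In effect one fits an equal-time layered medium (Goupillaud, 1961) separately at each frequency. Finally put

$$E=\sum_j\big(|r_j|^2+|d_j-1|\big),\qquad m=\frac1{1+E}.$$

Let $\tilde r_j(\omega)$ and $\tilde m(\omega)$ be the results for $S$, and $\tilde r_j^+(\omega)$ those for $S^+$. The objective is

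$$J[b]=\frac12\Big\langle\tilde m^2\sum_j\Big|\frac{\tilde r_j^+-\tilde r_j}{\omega h}+iX[b](\tau_j)\,\tilde r_j\Big|^2\Big\rangle .$$

It has the usual structure of differential semblance: a difference across traces, plus predicted slope times a time derivative, divided by frequency. Since $X[b]$ is linear in $b$, it is a convex quadratic.

For the analysis I also apply Step 3 to the true means $A_j$ of $A$ over the cells $I_j=[\tau_j,\tau_{j+1}]$. The symbols $r_j,E,m$ without tildes refer to these. Define the oscillation in a cell by

$$o_j^2=\frac1\Delta\int_{I_j}|A-\hat A_j|^2,\qquad o_{-1}=0.$$

Because the adjugate of a $2\times2$ matrix is linear in its entries,

$$2(d_j-1)=\frac1\Delta\int_{I_j}\big(\mathrm{tr}(\hat A_j^{-1}A)-2\big),\qquad 2(d_j^2-1)=\frac1{\Delta^2}\iint_{I_j^2}\big(\mathrm{tr}(A(t)^{-1}A(t'))-2\big).$$

By (7), $d_j-1\asymp o_j^2$ and $|r_j|\asymp|\hat A_j-\hat A_{j-1}|$. The triangle inequality then gives

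$$E\asymp\sum_j(o_j^2+|r_j|^2)\asymp\sum_j\frac1{\Delta^2}\iint_{(I_{j-1}\cup I_j)^2}|A(t)-A(t')|^2 . \tag{8}$$

This holds for any path in $\mathcal P$ of norm at most $\Lambda$ that equals $\mathbf 1$ for $\tau<0$.

## HIGH FREQUENCY WAVES IN ROUGH MEDIA

Geometric optics is unavailable under (1). The following weaker estimates replace it.

**Lemma 1:** Let $Y=My$, with $y$ a real unit vector, and let $0\le t\le T+1$.

- (a) For all complex $\xi$,
$$\big|\log|Y(t,\xi)|-t|\mathrm{Im}\,\xi|\big|\le C(1+|\xi|)^{1-\alpha}.$$
For $\mathrm{Im}\,\xi\ge0$, the same holds with $U$ in place of $Y$.
- (b) Put $\Theta=D/U$, $\eta=\lambda^{\alpha/2-1}$, and $\theta(t)=\sup_{\omega\in\Omega_0}|\Theta(t,\omega+i\eta)|$. Then $\int_0^T\theta\le C\lambda^{\alpha/2}$.

**Proof of Lemma 1:** Average $\zeta$ over depth windows of length $\ell\le1$. By (1), the result $\zeta_\ell$ satisfies

$$\int\big(|\zeta-\zeta_\ell|+\ell|\zeta_\ell'|\big)\,d\tau\le C\ell^\alpha . \tag{9}$$

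By conjugation symmetry, assume $\mathrm{Im}\,\xi\ge0$. Define $D_\ell,U_\ell$ using $\zeta_\ell$ in place of $\zeta$. The flux does not depend on this choice, and vanishes at $\tau=0$. Hence $|D_\ell|\le|U_\ell|$ and $|D|\le|U|$, so $|U_\ell|$, $|U|$ and $|Y|$ agree up to factors $C$.

Differentiation gives

$$|D_\ell'-i\xi D_\ell|+|U_\ell'+i\xi U_\ell|\le Cg|U_\ell|,\qquad g=|\xi||\zeta-\zeta_\ell|+|\zeta_\ell'| .$$

Thus $|(\log|U_\ell|)'-\mathrm{Im}\,\xi|\le Cg$. Integrating with $\ell=(1+|\xi|)^{-1}$ proves (a).

For (b), take $\ell=\lambda$ and $\xi=\omega+i\eta$. Then $g$ has a majorant $\bar g$, independent of $\omega\in\Omega_0$, with $\int\bar g\le C\lambda^{\alpha-1}$. The ratio $\Theta_\ell=D_\ell/U_\ell$ satisfies $|\Theta_\ell'-2i\xi\Theta_\ell|\le C\bar g$, so

$$|\Theta_\ell(t)|\le e^{-2\eta t}+C\int_0^te^{-2\eta(t-\tau)}\bar g(\tau)\,d\tau .$$

The right side has integral at most $C\lambda^{\alpha-1}/\eta=C\lambda^{\alpha/2}$. Finally, $|\Theta|\le C(|\Theta_\ell|+|\zeta-\zeta_\ell|)$. **Q.E.D.**

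## THE MISSING FREQUENCIES

Step 1 replaces the response outside the band by zero. This can change the implied medium greatly, but it hardly changes $K$ inside the band. The reason is that $K$ consists of reciprocal Christoffel functions, which depend only locally on the spectral measure. The localization argument comes from the theory of orthogonal polynomials (Máté et al., 1991; Lubinsky, 2009). Eichinger et al. (2021) study the same matrix for canonical systems.

**Lemma 2:** Suppose that $\|A\|\le\Lambda$ on $\Omega$, at either slowness. Then at that slowness, for $0\le t\le T$,

$$\big\langle|\tilde K(t)-K(t)|^2\big\rangle^{1/2}\lesssim\lambda^{\alpha/2}+\sigma .$$

**Proof of Lemma 2:** Fix a unit vector $y$ and drop it from the notation. Put $Y=My$, $k=y^TKy$ and $\mu=|B(R)y|^{-2}$.

I use the following standard facts (de Branges, 1968; Romanov, 2014). For $t>0$, let $\mathcal H_t$ consist of the entire functions $F$ for which $F(\xi)/U(t,\xi)$ and $\overline{F(\bar\xi)}/U(t,\xi)$ lie in the Hardy space $H^2$ of the upper half plane. With squared norm $\pi^{-1}\int_{\mathbf R}|F/U(t,\cdot)|^2$, this is a Hilbert space whose reproducing kernel at real $\omega$ is

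$$\mathcal K_t(\xi,\omega)=\int_0^tY(\tau,\xi)^THY(\tau,\omega)\,d\tau .$$

Since $H$ is invertible, $\mathcal H_t$ is isometrically contained in $\mathcal H_{t'}$ for $t<t'$.

By (4), the squared norm on every $\mathcal H_t$ is therefore $\pi^{-1}\int|F|^2\mu$. Consequently

$$k(t,\omega)=\mathcal K_t(\omega,\omega)=\max_{F\in\mathcal H_t}\Big\{2\,\mathrm{Re}\,F(\omega)-\frac1\pi\int|F|^2\mu\Big\}. \tag{10}$$

Let $\tilde{\mathcal K}_t$ be the reproducing kernel of $PW_t$ with weight $\tilde\mu/\pi$, so that $\tilde k=\tilde{\mathcal K}_t(\omega,\omega)$. Every $F\in PW_t$ satisfies $|F(\xi)|^2\le te^{2t|\mathrm{Im}\,\xi|}\pi^{-1}\int|F|^2$. Hence

$$\tilde k\le\Lambda T,\qquad |\tilde{\mathcal K}_t(\xi,\omega)|\le\Lambda Te^{t|\mathrm{Im}\,\xi|}.$$

Write $G(\xi)=\exp(C(1+|\xi|)^{1-\alpha})$. Lemma 1 gives $|\mathcal K_t(\xi,\omega)|\lesssim e^{t|\mathrm{Im}\,\xi|}G(\xi)$ for $\omega\in\Omega$, and $\mu\le G$ on the real line.

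*The window.* Put $\epsilon=\lambda^{\alpha/2}$ and $\nu=1-\alpha/2$. Let $W$ be the Fourier transform of a nonnegative Gevrey function of order $1/\nu$, with support in $[-1,1]$ and integral one. Then $W(0)=1$, $|W|\le1$ on $\mathbf R$, and

$$|W(\xi)|\le C\exp\big(|\mathrm{Im}\,\xi|-|\xi|^\nu/C\big).$$

For $\omega\in\Omega_0$, set $W_\omega(\xi)=W(\epsilon(\xi-\omega))$. If $\xi$ is real and outside $\Omega$, and $x=|\xi|+1/\lambda$, then $\epsilon|\xi-\omega|\ge x^\nu/C$. Since $\nu^2>1-\alpha$,

$$\int_{\mathbf R\setminus\Omega}G^2|W_\omega|^2\le C\int_{1/\lambda}^\infty\exp\big(Cx^{1-\alpha}-x^{\nu^2}/C\big)\,dx\le C\lambda . \tag{11}$$

*Lower bound.* For $t>\epsilon$, the function $\mathcal K_{t-\epsilon}(\cdot,\omega)W_\omega$ belongs to $PW_t$, by the Paley–Wiener theorem. Insert it in the definition of $\tilde k$. Using $|W_\omega|\le1$ inside $\Omega$ and (11) outside gives

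$$\tilde k(t,\omega)\ge k(t-\epsilon,\omega)-\frac1\pi\int_\Omega|\mathcal K_{t-\epsilon}(\xi,\omega)|^2|\tilde\mu-\mu|\,d\xi-O(\lambda).$$

For $t\le\epsilon$, use $\tilde k\ge0$ instead.

*Upper bound.* The function $\tilde{\mathcal K}_t(\cdot,\omega)W_\omega$ belongs to $\mathcal H_{t+\epsilon}$, by the lower bound for $|U|$ in Lemma 1. Inserting it in (10) gives

$$k(t+\epsilon,\omega)\ge\tilde k(t,\omega)-\frac1\pi\int_\Omega|\tilde{\mathcal K}_t(\xi,\omega)|^2|\tilde\mu-\mu|\,d\xi-O(\lambda).$$

*The error terms.* Changing $t$ by $\epsilon$ changes $k$ by at most $\Lambda\epsilon$. On $\Omega$, the true response lies in the disc of Step 1, so $|\tilde\mu-\mu|\lesssim|S-R|$. Both squared kernels are symmetric on $\Omega\times\Omega$. Their integrals in one variable are at most $\pi\Lambda^2T$, by the reproducing property and the bounds $\mu,\tilde\mu\ge1/\Lambda$. Schur's test shows that the two integral terms have RMS size $\lesssim\sigma$. **Q.E.D.**

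## A SUM RULE

The path $\tau\mapsto A(\tau,\omega)$ may be very rough. On average over frequency, however, its squared increments have a bounded sum. This is a band-limited relative of the nonlinear Plancherel identity (Sylvester et al., 1996).

**Lemma 3:** Under (1), (5) and (6), $\langle E\rangle\lesssim1$.

**Proof of Lemma 3:** Fix a unit vector $y$ and put $e=y^TAy=|U|^2$. For $0\le t\le T$ and $t'>t$, define

$$f(\xi)=\log2-\log|1-R_{t,t'}(\xi)\Theta(t,\xi)|.$$

By (3), at real frequencies

$$\log e(t')-\log e(t)=-\log(1-|R_{t,t'}|^2)+2(\log2-f). \tag{12}$$

The function $f$ is nonnegative and harmonic in the upper half plane, and continuous up to the real axis. It therefore dominates the Poisson integral of its restriction to $\Omega_0$. On $\Omega_0$, (4) and (5) give $f\lesssim1$.

Average this inequality over $\Omega_0+i\eta$. The mean Poisson mass falling outside $\Omega_0$ is at most $C\lambda\eta(1+|\log\lambda\eta|)\le C\lambda^{\alpha/3}$. Thus

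$$\langle f\rangle\le\langle f(\cdot+i\eta)\rangle+O(\lambda^{\alpha/3}).$$

If $\theta(t)\le1/2$, then $f(\omega+i\eta)\le\log2+2\theta(t)$. If $\theta(t)>1/2$, use $f\lesssim1$ on $\Omega_0$ directly. In both cases $\langle f\rangle-\log2\lesssim\theta(t)+\lambda^{\alpha/3}$, and (12) gives

$$\langle|R_{t,t'}|^2\rangle\le\langle\log e(t')-\log e(t)\rangle+O\big(\theta(t)+\lambda^{\alpha/3}\big).$$

Put $t'=t+x$, with $0<x\le2\Delta$, and integrate over $t$. The first term on the right telescopes, and contributes at most $2x\log\Lambda$. Lemma 1(b) and (6) give

$$\int_0^T\langle|A(t+x)-A(t)|^2\rangle\,dt\lesssim\Delta .$$

Now integrate over $x$ and use (8). The term $j=0$ there is $\lesssim1$ in any case. **Q.E.D.**

## MOVEOUT

The next step is to express the second trace in terms of the first. For $0\le\delta\le\omega h$, solve

$$\Phi'=-\tfrac12\delta\,b^*\mathcal JA\Phi,\qquad\Phi(0)=\mathbf 1,$$

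and put $A^\delta=\Phi^TA\Phi$, with $\Phi=\mathbf 1$ for $\tau<0$. Since $\det\Phi=1$, this is again a path in $\mathcal P$. If $\mathcal P$ is viewed as the hyperbolic plane, $\mathcal JA$ generates rotations about the point $A$. This is the carousel picture of Valkó and Virág (2009).

In this section, assume that $\Lambda\Delta$ is smaller than a suitable constant $1/C$. Note that $\omega_1\Delta\le\omega h\le\omega_2\Delta$ on $\Omega$.

**Lemma 4:** On $\Omega$, the energy matrix $A^+$ at the second slowness and all the paths $A^\delta$ have norm at most $\Lambda$. Moreover, for $0\le t\le T$,

$$K^+(t)=\int_0^tA^{\omega h}\,d\tau+O(\lambda^\alpha).$$

**Proof of Lemma 4:** Take $\delta=\omega h$, and parametrize depth by the one-way time of the first slowness. Then $M^+$ solves (2) with $H$ replaced by $H-hb^*H_1$, where $H_1=\mathrm{diag}(1/\zeta,0)$. So $\Psi=M^{-1}M^+$ satisfies

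$$\Psi'=-\delta\,b^*\mathcal J(M^TH_1M)\Psi,\qquad|\Psi(0)-\mathbf 1|\le Ch .$$

Since $0\le M^TH_1M\le A$, Gronwall's inequality bounds $\|\Psi\|$ by $e^{C\Lambda\Delta}$. The same bound holds for $\|\Phi\|$, for all $\delta\le\omega h$. As a quadratic form, $A^+$ lies between $e^{\pm Ch}\Psi^TA\Psi$. The norm bounds now follow from (5).

The remaining claim expresses equipartition of energy. With $\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, equation (2) gives

$$M^TH_1M-\tfrac12A=\frac1{4\omega}(M^T\Pi M)' .$$

Approximate $b^*$ as in (9) with $\ell=\lambda$, and integrate by parts. This gives

$$\Xi(t):=\int_0^tb^*\big(M^TH_1M-\tfrac12A\big)=O(\lambda^\alpha).$$

Now $(\Phi^{-1}\Psi)'=-\delta\,\Phi^{-1}\mathcal J\,\Xi'\,\Psi$. A second integration by parts shows that $\Psi=\Phi+O(\lambda^\alpha)$. Finally, the two one-way times satisfy $d\tau^+/d\tau=1+O(h)$, and $h\le\lambda^\alpha$. **Q.E.D.**

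Let $r^\delta$ be the result of Step 3 for the cell means of $A^\delta$. The next lemma shows that this image has the moveout of the primaries, although $A$ contains all the multiples.

**Key Lemma:** For $\omega\in\Omega$ and $\delta=\omega h$,

$$\Big(\sum_j\Big|\frac{r_j^\delta-r_j}{\delta}+iX^*(\tau_j)r_j\Big|^2\Big)^{1/2}\lesssim\Delta(1+E)^{3/2}.$$

**Proof of Key Lemma:** Let $\delta$ vary over $[0,\omega h]$, and denote $\partial/\partial\delta$ by a dot. Until the last step, $A,A_j,N_j,o_j,r_j,E$ all refer to the path $A^\delta$.

*Motion of the cell means.* Variation of constants gives $\dot\Phi=\Phi Z$, where

$$Z(\tau)=-\frac12\int_0^\tau b^*\mathcal JA .$$

Hence $\dot A=Z^TA+AZ$. Put $Z_j=Z(\tau_{j+1})$. On $I_j$,

$$Z(\tau)=Z_j+\vartheta(\tau)\mathcal J\hat A_j+O(\Delta o_j),$$

with a scalar $\vartheta$ satisfying $|\vartheta|\le C\Delta$. Since $(\mathcal J\hat A_j)^T\hat A_j+\hat A_j(\mathcal J\hat A_j)=0$, the middle term contributes only $O(\Delta o_j)$ to the mean of $\dot A$. Also $\mathrm{tr}\,Z_j=0$, so $\dot d_j=O(\Delta o_j)$. Therefore

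$$\partial_\delta\hat A_j=Z_j^T\hat A_j+\hat A_jZ_j+O(\Delta o_j). \tag{13}$$

Split into antisymmetric and symmetric parts:

$$\dot N_jN_j^{-1}-N_jZ_jN_j^{-1}=\phi_j\mathcal J+\Sigma_j .$$

Here $\phi_{-1}=0$ and $\Sigma_{-1}=0$. Differentiating $N_j^TN_j=\hat A_j$ and comparing with (13) gives $\Sigma_j=O(\Delta o_j)$.

*Rotation across a cell.* On $I_j$, put $F=N_j^{-T}AN_j^{-1}$. Then $N_j\mathcal JAN_j^{-1}=\mathcal JF$. The antisymmetric part of $\mathcal JF$ is $\frac12(\mathrm{tr}F)\mathcal J$, and its symmetric part is $O(|A-\hat A_j|)$. By (7), $\mathrm{tr}F=2+O(|A-\hat A_j|^2)$. Hence

$$N_j(Z_j-Z_{j-1})N_j^{-1}=-x_j\mathcal J+\Sigma_j',\qquad x_j=\frac12\int_{I_j}b^*+O(\Delta o_j^2),$$

where $\Sigma_j'$ is symmetric and $O(\Delta o_j)$.

Write $B_j=B(r_j)=N_jN_{j-1}^{-1}$ and $\psi_j=\phi_j-\phi_{j-1}-x_j$. Differentiating $B_j$ and substituting the last two decompositions gives

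$$\dot B_j=\phi_{j-1}[\mathcal J,B_j]+\psi_j\mathcal JB_j+(\Sigma_j+\Sigma_j')B_j-B_j\Sigma_{j-1}. \tag{14}$$

Take antisymmetric parts. Both $\dot B_j$ and $[\mathcal J,B_j]$ are symmetric. The antisymmetric part of $\mathcal JB_j$ is $\frac12(\mathrm{tr}B_j)\mathcal J$, and $\mathrm{tr}B_j\ge2$. Since $B_j=\mathbf 1+O(|r_j|)$, it follows that

$$|\psi_j|\lesssim\Delta(o_j+o_{j-1})|r_j| .$$

The errors in $x_j$ and $\psi_j$ are both quadratic, so (8) bounds their sum:

$$\phi_{j-1}=\tfrac12X^*(\tau_j)+O(\Delta E).$$

*Motion of the image.* The definition of $B$ gives $e^{\phi\mathcal J}B(r)e^{-\phi\mathcal J}=B(e^{-2i\phi}r)$. So $[\mathcal J,B(r)]$ is the derivative of $B$ in the direction $-2ir$, and (14) yields

$$\dot r_j=-2i\phi_{j-1}r_j+O\big(\Delta(o_j+o_{j-1})\big).$$

The sequence $\dot r_j+iX^*(\tau_j)r_j$ therefore has $\ell^2$ norm $\lesssim\Delta(1+E)^{3/2}$.

*Integration in $\delta$.* Restore the superscripts. The Lipschitz constant of $\Phi$ in $\tau$ is $\lesssim1$, so (8) gives $E^\delta\lesssim E+\Delta$. Integrating from $0$ to $\delta$,

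$$\Big(\sum_j\big|r_j^\delta-e^{-i\delta X^*(\tau_j)}r_j\big|^2\Big)^{1/2}\lesssim\delta\Delta(1+E)^{3/2}.$$

Expand the exponential, using $\delta\le C\Delta$ and $\sum|r_j|^2\le E$. **Q.E.D.**

## GLOBAL ANALYSIS OF STATIONARY POINTS

Define weights and a weighted moveout error by

$$w_j=\langle m^2|r_j|^2\rangle,\qquad Q[b]=\frac12\sum_jw_j\big(X[b](\tau_j)-X^*(\tau_j)\big)^2 .$$

I claim that $|J^{1/2}-Q^{1/2}|\lesssim\Delta$. If $\Lambda\Delta$ is not small in the sense of the last section, this is immediate, since both terms are at most $C\Delta^{-3/2}\le C\Lambda^{5/2}\Delta$. So assume that it is small.

Put $\delta=\omega h$ and

$$\mathcal E(\omega)=\sum_j\big(|\tilde A_j-A_j|+|\tilde A_j^+-A_j^\delta|\big).$$

The clipping in Step 2 is the nearest point projection, in Frobenius norm, onto a convex set containing $A_j$ and $A_j^\delta$. It cannot increase these errors. Lemmas 2 and 4, together with (6), give

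$$\langle\mathcal E^2\rangle^{1/2}\lesssim n\Delta^{-1}\Delta^5\lesssim\Delta^3 .$$

The recursion in Step 3 does not amplify errors exponentially. To see this, write $N_j=G_j\hat A_j^{1/2}$ with $G_j$ a rotation. Take the polar decomposition $\hat A_j^{1/2}\hat A_{j-1}^{-1/2}=G_j'P_j$, with $G_j'$ a rotation and $P_j\in\mathcal P$. Uniqueness of polar decomposition gives

$$G_j=G_{j-1}(G_j')^{-1},\qquad B(r_j)=G_{j-1}P_jG_{j-1}^{-1}.$$

The quantities $G_j'$, $P_j$, $|r_j|$ and $d_j$ are Lipschitz functions of $A_{j-1}$ and $A_j$ alone, and errors in a product of rotations add. Hence

$$|\tilde m-m|+|\tilde r_j-r_j|+|\tilde r_j^+-r_j^\delta|\lesssim\mathcal E\qquad\text{for every }j.$$

Replacing $\tilde m,\tilde r,\tilde r^+$ by $m,r,r^\delta$ therefore changes $J^{1/2}$ by $O(\sqrt n\,\Delta^{-1}\Delta^3)=O(\Delta)$. After this replacement, the Key Lemma shows that the residual is

$$i\,m\,\big(X[b](\tau_j)-X^*(\tau_j)\big)r_j$$

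plus a sequence of $\ell^2$ norm $\lesssim\Delta(1+E)^{1/2}$. By Lemma 3, the latter has RMS size $\lesssim\Delta$. This proves

**Theorem 1:** Assume (1), (5) and (6). For every $b\in\mathcal A$,

$$\big|J[b]^{1/2}-Q[b]^{1/2}\big|\le C\Lambda^C\Delta .$$

Call $b\in\mathcal A$ *stationary* if the derivative of $J$ at $b$ in the direction $b'-b$ is nonnegative for every $b'\in\mathcal A$. This includes points on the boundary of $\mathcal A$. By convexity, a stationary point is a global minimizer. Since $Q[b^*]=0$, Theorem 1 then gives $J[b]\lesssim\Delta^2$ and $Q[b]\lesssim\Delta^2$.

It remains to show that the weights are large enough wherever the medium reflects. For an interval $I\subset[0,T]$, define its *reflection strength in the band* by

$$\kappa(I)=\frac2{|I|^2}\iint_{t,t'\in I,\ t<t'}\langle|R_{t,t'}|\rangle\,dt\,dt' .$$

This number is at most one, and depends only on the medium inside $I$.

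Suppose first that $|I|\ge4\Delta$, and put $g=\min\big(1,\sum_{\tau_j\in I}|r_j|\big)$. If $t$ and $t'$ lie in cells $I_j,I_{j'}$ contained in $I$, then

$$|R_{t,t'}|\lesssim g+|A(t)-\hat A_j|+|A(t')-\hat A_{j'}| .$$

Such cells cover all of $I$ except a set of length at most $2\Delta$. Average, and use Cauchy–Schwarz, (8) and Lemma 3:

$$\kappa(I)\lesssim\langle g\rangle+(\Delta/|I|)^{1/2}.$$

Hölder's inequality and Lemma 3 give

$$\langle g\rangle^3\le\langle g^3m^2\rangle\langle1+E\rangle^2\lesssim\langle g^2m^2\rangle\le\frac{2|I|}\Delta\sum_{\tau_j\in I}w_j .$$

Let $\varepsilon=\min_I|X[b]-X^*|$, so that $\varepsilon\le C$. Then $\varepsilon^2\sum_{\tau_j\in I}w_j\le2Q[b]\lesssim\Delta^2$, and

$$\varepsilon^2\kappa(I)^3\lesssim|I|\Delta+(\Delta/|I|)^{3/2}\lesssim\Delta/|I| .$$

If $|I|<4\Delta$, the final bound is trivial. Since $X[b]-X^*$ has Lipschitz constant at most $C$, this proves

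**Theorem 2:** Assume (1), (5) and (6). Every stationary point $b$ of $J$ on $\mathcal A$ is a global minimizer, and $J[b]\le C\Lambda^C\Delta^2$. For every interval $I\subset[0,T]$ with $\kappa(I)>0$,

$$\max_I\big|X[b]-X^*\big|\le C|I|+C\Lambda^C\Big(\frac{\Delta}{\kappa(I)^3|I|}\Big)^{1/2}. \tag{15}$$

For small wavelength and noise, (6) permits $\Delta$ of order $(\lambda^{\alpha/2}+\sigma)^{1/5}$. The constants are uniform over the class (1), so the medium may have structure at and below the wavelength.

The argument also gives a stability estimate for the inverse problem. Suppose that a second medium satisfies the same hypotheses, and that its two responses lie within RMS distance $\sigma$ of those of the first. Use its responses as data. Applying Theorem 1 to each medium in turn shows that its parameter $b^{**}$ has $Q[b^{**}]\lesssim\Delta^2$. Hence (15) holds with $b=b^{**}$.

## INTERFACES AND WHITE REFLECTIVITY

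I now verify the hypotheses for two classes of media in which multiples persist at arbitrarily high frequency.

**Interfaces.** Let $c$ and $\rho$ have bounded variation, so that (1) holds with $\alpha=1$. For a real solution, $e=P^2/\zeta+\zeta V^2$ changes only through changes of $\zeta$, and the variation of $\log e$ is at most that of $\log\zeta$. Thus (5) holds at every wavelength, with $\Lambda=2\exp\mathrm{Var}(\log\zeta)$.

Suppose that $\zeta$ jumps at $\tau_*>0$, with interface reflection coefficient $R_*\neq0$. The same variation bound, applied on each side of the jump, shows that $|R_{t,t'}|\to|R_*|$ as $t\uparrow\tau_*$ and $t'\downarrow\tau_*$, uniformly in frequency. So $\kappa(I)\ge|R_*|/4$ for short intervals centered at $\tau_*$. Taking $|I|=\Delta^{1/3}$ in (15) gives the

**Corollary:** Assume (6). In a medium of bounded variation, for each impedance jump $\tau_*$ and all small $\Delta$, every stationary point satisfies $|X[b](\tau_*)-X^*(\tau_*)|\le C_*\Delta^{1/3}$. The constant $C_*$ depends on the medium and the jump.

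**White reflectivity.** Let $\beta$ be a standard Brownian motion, let $\gamma>0$ and $0<T_1<T$, and suppose that at the first slowness

$$\zeta(\tau)=\zeta(0^-)\exp\big(2\gamma\beta(\min(\tau,T_1))\big),\qquad\tau\ge0 .$$

Assume that almost every realization belongs to the class (1), for a fixed $\alpha<1/2$ and with constants depending on the realization. One example is constant density with $s=0$. Another is any precritical velocity of bounded variation in $\tau$, with $\rho=\zeta q$.

For a real solution $Y=My$ with $|y|=1$, Itô's formula on $[0,T_1]$ gives

$$dD=(i\omega+\tfrac12\gamma^2)D\,d\tau-\gamma\bar D\,d\beta .$$

With $e=|D|^2$ and $\Theta=D/\bar D$, this becomes

$$\begin{aligned}d\log e&=\gamma^2(1-\mathrm{Re}\,\Theta^2)\,d\tau-2\gamma\,\mathrm{Re}\,\Theta\,d\beta,\\ d\arg\Theta&=(2\omega+\gamma^2\,\mathrm{Im}\,\Theta^2)\,d\tau+2\gamma\,\mathrm{Im}\,\Theta\,d\beta .\end{aligned} \tag{16}$$

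In the probability estimates below, $C$ depends only on $\gamma,T,\omega_1,\omega_2$.

*Transmission.* The exponential martingale inequality gives, for each $\omega$ and $x>0$,

$$\mathrm{Prob}\Big(\sup_\tau\log e>x+2\gamma^2T\Big)\le\exp\big(-x^2/(8\gamma^2T)\big).$$

Take $\Lambda=\exp(|\log\lambda|^{2/3})$. Apply this bound for the two coordinate vectors $y$, at the $C\lambda^{-2}$ points of a grid of spacing $\lambda$ in $\Omega$. With probability at least $1-C\lambda$, $\|A\|\le\Lambda/4$ on the grid.

For a grid point $\omega$, the matrix $\Psi=M(\omega)^{-1}M(\omega')$ solves $\Psi'=(\omega'-\omega)\mathcal JA(\omega)\Psi$. Moving to any $\omega'$ within distance $\lambda$ therefore increases $\|A\|$ by a factor of at most $e^{\lambda\Lambda T}$. For small $\lambda$ this gives (5).

*Reflection strength.* Let $\chi$ be a real Itô process whose drift is a constant $k$ plus a bounded term, and whose diffusion coefficient is bounded. Itô's formula for $e^{i\chi}$ and Doob's inequality give

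$$\mathbf E\sup_{t\le T_1}\Big|\int_0^te^{i\chi}\,d\tau\Big|^2\le C/k^2 .$$

Apply this to $\Theta(\omega)^2$, with $k=4\omega$, and to $\Theta(\omega)\overline{\Theta(\omega')}$, with $k=2(\omega-\omega')$. Averaging the second case over both frequencies gives

$$\mathbf E\int_0^{T_1}|\langle\Theta\rangle|^2\,d\tau\le\frac C{|\Omega_0|^2}\iint_{\Omega_0^2}\min\big(1,|\omega-\omega'|^{-1}\big)\le C\lambda|\log\lambda| .$$

Now average the first equation of (16) over frequency. The stochastic Fubini theorem and Doob's inequality give

$$\mathbf E\sup_{t\le T_1}\big|\langle\log e(t)\rangle-\gamma^2t\big|^2\le C\lambda|\log\lambda| .$$

With probability at least $1-C\lambda^{1/4}$, the supremum is thus at most $\lambda^{1/3}$.

Under (5), $|\log e(t')-\log e(t)|\lesssim|R_{t,t'}|$. Averaging over $t<t'$ in an interval $I\subset[0,T_1]$ gives

$$\gamma^2|I|/3-2\lambda^{1/3}\lesssim\kappa(I).$$

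For small $\lambda$, (6) then implies $\kappa(I)\gtrsim|I|$ for all such intervals of length $\Delta^{1/6}$, with constants now depending also on $\gamma$. For these intervals the right side of (15) is $\lesssim\Delta^{1/6}$. The failure probabilities are summable along dyadic wavelengths, so the Borel–Cantelli lemma applies.

*From moveout to velocity.* Suppose that the members of $\mathcal A$ share an $L^1$ modulus of continuity $C\ell^\alpha$. Comparing $b-b^*$ with its average over windows of length $\ell$ gives

$$\|b-b^*\|_{L^1(0,T_1)}\le C\ell^\alpha+C\ell^{-1}\max_{[0,T_1]}|X[b]-X^*| .$$

Optimizing over $\ell$, and noting that $\Lambda=\lambda^{-o(1)}$, proves

**Theorem 3:** In the white reflectivity model, let $\lambda=2^{-k}$ and $\Lambda=\exp(|\log\lambda|^{2/3})$. Let $\sigma$ be at most a fixed positive power of $\lambda$, and let $\Delta$ be the smallest value allowed by (6). Almost surely, as $k\to\infty$, every stationary point satisfies

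$$\max_{[0,T_1]}|X[b]-X^*|\le\lambda^{-o(1)}\Delta^{1/6},$$

which decays as a power of $\lambda$. If the members of $\mathcal A$ share an $L^1$ modulus of continuity $C\ell^\alpha$, then $b\to b^*$ in $L^1(0,T_1)$, also at a power rate.

The scattering strength $\gamma$ is arbitrary. Since $e(T_1)\le4/(1-|R|^2)$, the geometric mean over $\Omega_0$ of the transmitted energy fraction is asymptotically at most $4e^{-\gamma^2T_1}$. The theorem therefore includes media that reflect almost all of the incident energy, far outside the range of the Born approximation.
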